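# Sequential A-B Testing Gains at Most a Factor of e²

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much can be gained by optimizing an A-B test whose subjects must be assigned on arrival. When all covariates are seen in advance, the gain in efficiency over randomization is known to be unbounded. We prove that in the sequential setting it is at most $e^2\approx 7.39$. The bound holds for every sample size, every distribution of i.i.d. covariates, every linear or kernel model of their effect, and any number of treatments. No smaller constant is valid in this generality, and for two treatments the best constant is at least $5.54$. We also prove that if randomization loses the equivalent of $L$ subjects out of $n$, then every sequential policy loses at least $(L-3\sqrt L)_+^2/(4n)$, where the constant $1/4$ is sharp. Finally, when the offline gain diverges, a constant fraction of it can be retained if and only if subjects are assigned in a bounded number of batches.

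## 1. Introduction

An experimenter who adjusts for covariates pays for any imbalance in them with a less precise estimate of the treatment effect. In a linear model with $n$ subjects, $p$ covariates and unit noise variance, the efficiency (inverse variance) of a perfectly balanced design is $n$. Assignment by coin flips has expected efficiency $n-p$.

Bhat, Farias and Moallemi (2015) showed that optimization can close much of this gap. If Gaussian covariates are observed before any assignment is made, the best allocation has efficiency of order $n$ even at $p=n-1$, where coin flipping has efficiency $1$. Their main interest, however, was the sequential problem, in which each subject is assigned before the next is seen. They gave a policy that is near-optimal for Gaussian covariates when $p/n$ is small. In simulations with $p$ close to $n$ they found gains of up to about three, which they read as consistent with the offline theory. They closed by asking about non-normal covariates, about more than two treatments, and about kernel models, where they expected optimization to be more valuable still.

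How large can the sequential gain be? Three features make this question hard.

1. **An ill-conditioned objective.** Large gains are possible only when the covariates use up nearly all degrees of freedom. The sample covariance matrix is then nearly singular and cannot be replaced by its expectation.

2. **Arbitrary covariates.** Covariates may be discrete, sparse, dependent or heavy-tailed, and a kernel model has infinitely many. The symmetry and concentration on which existing analyses rely are unavailable.

3. **Arbitrary policies.** A policy may know the covariate distribution, plan for the whole horizon, and react to outcomes.

The question nevertheless has an answer that depends on none of these particulars: the gain is at most $e^2$.

### 1.1. This Paper

Let $R$ be the expected efficiency of coin flipping, and let $L=n-R$ be its loss. We assume nothing about the covariates except that they are i.i.d.

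1. **The gain is at most $e^2$.** Every sequential policy has expected efficiency at most $e^2R$ (Theorem 1). In the example above, the offline optimum has order $n$ while the sequential optimum is below $7.39$. The constant is approached as the dimension of the treatment grows, and two treatments already achieve $5.54$ (Theorem 2).

2. **The relative loss can at best be squared.** The first bound says nothing when $R$ is close to $n$. There we show that every sequential policy loses at least $(L-3\sqrt L)_+^2/(4n)$ (Theorem 3). The constant $1/4$ is sharp even for two treatments.

3. **Offline gains require few batches.** With $B$ batches, the efficiency is at most a constant times $R$ plus an $O(1/B)$ fraction of the offline optimum. A $1/B^2$ fraction is always attainable (Theorem 4).

In terms of $d=R/n$, the first two results say that the optimal sequential efficiency always satisfies

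$$d\;\le\;\frac{\mathrm{Eff}_{\rm seq}}{n}\;\le\;\min\Big\{e^2d,\;\;1-\tfrac14\big(1-d-3/\sqrt n\big)_+^2\Big\}.$$

Both upper bounds start from the same observation. The rule that a policy applies to the current subject could equally be applied to any future subject, and the past cannot distinguish between them. For Theorem 1 we combine this with an inequality stating that a single rule, applied to many i.i.d. subjects, never does better than coin flipping.

### 1.2. Related Literature

Sequential balancing goes back to Efron (1971) and Pocock and Simon (1975). Atkinson (1982) tied it to the variance of the least squares estimator. We use the dynamic optimization formulation of Bhat, Farias and Moallemi (2015), later published as Bhat et al. (2020). Wen et al. (2026) extend that formulation to misspecified models. Kallus (2018) studies offline allocation with kernels.

The closest impossibility result for sequential designs is due to Tao and Zhang (2026). They analyze two families of biased coin designs with $q$ features, under eigenvalue and moment conditions. They show that the expected squared Euclidean imbalance is $\Omega(q^2)$ when $q=o(n)$, and has the same order as under randomization when $q=\Omega(n)$. Theorem 3 has the corresponding order, but it concerns the efficiency itself, covers all policies and distributions, and has the sharp constant. Order-of-magnitude bounds on imbalance cannot give Theorem 1, because in its regime the efficiency is a small difference between two quantities close to $n$. We know of no earlier universal bound on the sequential gain.

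Our Lemma 2 was suggested by a theorem of Wagner and Welzl (2001). They show that, among absolutely continuous laws, centrally symmetric ones maximize the probability that the convex hull of an i.i.d. sample contains the origin. The auxiliary subjects of Section 4 are a version of the ghost sample of empirical process theory.

**Related but Distinct Problems.** In online vector balancing one chooses signs to make a signed sum small in a fixed norm. Fiedler et al. (2026) and Jo and Lee (2026) find the limiting optimal $\ell_\infty$ norm for vectors with i.i.d. entries. The factor $\sqrt{2/\pi}$ in our Theorem 2 arises there for the same reason. Our norm, in contrast, depends on subjects who have not yet arrived. Armstrong (2022) and Cytrynbaum (2026) also prove limits on what design can achieve, with the semiparametric efficiency bound as their benchmark.

## 2. Model

Section 2.1 gives the outcome model, and Section 2.2 the offline and sequential problems. Section 2.3 shows that the sequential problem limits the accuracy of every estimator. Section 2.4 records some elementary facts.

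### 2.1. Setup

Subject $k$ has a covariate $Z_k$ in a measurable space $\mathcal Z$, and receives a treatment $x_k\in\mathcal X$. Here $\mathcal X$ is a closed subset of the unit sphere of $\mathbb R^m$ whose convex hull contains $0$. An A-B test has $m=1$ and $\mathcal X=\{\pm1\}$. A test with $m+1$ arms uses the vertices of a regular simplex. The outcome is

$$y_k=x_k^\top\theta+\phi(Z_k)^\top\kappa+h(Z_k)+\epsilon_k .$$

We wish to estimate $\theta\in\mathbb R^m$. The feature map $\phi:\mathcal Z\to\mathbb R^p$ is measurable and $\kappa$ is unknown. The function $h$ is a centered Gaussian process with covariance $K(z,z')=\langle\psi(z),\psi(z')\rangle$, for a measurable $\psi:\mathcal Z\to\ell_2$. The $\epsilon_k$ are i.i.d. with mean zero and variance one. The covariates, $h$ and the noise are independent. Taking $K=0$ gives the linear model, and taking $\phi=0$ gives a pure kernel model.

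**Assumption 1.** *The covariates $Z_1,Z_2,\dots$ are i.i.d. with an arbitrary law $\mu$.*

This assumption is in force throughout. Only the first $n$ covariates belong to actual subjects. For $M\ge1$, define the $M\times M$ matrices

$$\Sigma_\tau\triangleq I+\big[K(Z_i,Z_j)+\tau\,\phi(Z_i)^\top\phi(Z_j)\big]_{i,j\le M},\qquad P^{(M)}\triangleq\lim_{\tau\to\infty}\Sigma_\tau^{-1}.$$

The limit exists by monotonicity. We write $P=P^{(n)}$.

Let $X$ be the $n\times m$ matrix with rows $x_k^\top$. For a fixed design, the generalized least squares estimator of $\theta$ has information matrix $X^\top PX$. When $K=0$, the matrix $P$ is the projection onto the orthogonal complement of the feature columns.

### 2.2. Optimization Problem

The efficiency of an allocation is $\operatorname{tr}X^\top PX$. For an A-B test this is $x^\top Px$, the inverse variance of the estimator. The offline problem has value

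$$\mathrm{Eff}_{\rm off}\triangleq\mathsf E\Big[\max_{x_1,\dots,x_n\in\mathcal X}\operatorname{tr}X^\top PX\Big].$$

For the sequential problem, let $\omega,\xi_1,\xi_2,\dots$ be random elements independent of each other and of the covariates. Here $\omega$ is arbitrary side information, and $\xi_k$ is the random seed for subject $k$. Put $\mathcal F_k=\sigma(\omega,Z_1,\xi_1,\dots,Z_k,\xi_k)$. A *sequential policy* is an allocation in which each $x_k$ is $\mathcal F_k$-measurable. It may depend on $\mu$. Define

$$\mathrm{Eff}_{\rm seq}\triangleq\sup_{\text{sequential policies}}\mathsf E\big[\operatorname{tr}X^\top PX\big].$$

Since $\omega$ may contain $\theta,\kappa,h$ and the noise, policies that use past outcomes are included. With $m=1$ and $K=0$, these are problems (P1) and (P2) of Bhat, Farias and Moallemi (2015).

A policy is *$\rho$-predictable* if $\big|\mathsf E[x_k\mid\mathcal F_{k-1},Z_k]\big|\le\rho$ for all $k$, where $|\cdot|$ is the Euclidean norm. Every policy is $1$-predictable. A biased coin whose probabilities lie in $[\frac13,\frac23]$ is $\frac13$-predictable.

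*Randomization* draws the $x_k$ independently from a mean-zero law on $\mathcal X$. Its expected efficiency, loss and relative efficiency are

$$R\triangleq\mathsf E[\operatorname{tr}P],\qquad L\triangleq n-R,\qquad d\triangleq R/n .$$

In a linear model of full rank $p$, we have $R=n-p$ and $L=p$. In a kernel model, $L$ is the expected effective number of degrees of freedom.

### 2.3. Problem Interpretation

The objective is defined through least squares, but it limits all estimators.

**Proposition 1.** *Consider an A-B test with Gaussian noise. Suppose each assignment is a possibly randomized function of the current covariate and of all earlier covariates, assignments and outcomes. Then every estimator $\tilde\theta$ satisfies*

$$\sup_{\theta,\kappa}\mathsf E\big[(\tilde\theta-\theta)^2\big]\ge 1/\mathrm{Eff}_{\rm seq}.$$

**Proof.** Give $(\theta,\kappa)$ the prior $N(0,\tau I)$. The assignment probabilities are known functions of the observed data, so they cancel in Bayes' formula. The posterior variance of $\theta$ is therefore $(1/\tau+x^\top\Sigma_\tau^{-1}x)^{-1}$, as for a fixed design. We have $x^\top\Sigma_\tau^{-1}x\le x^\top Px+n\operatorname{tr}(\Sigma_\tau^{-1}-P)$. By Jensen's inequality, the Bayes risk is at least

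$$\big(1/\tau+\mathrm{Eff}_{\rm seq}+n\,\mathsf E\operatorname{tr}(\Sigma_\tau^{-1}-P)\big)^{-1}.$$

Let $\tau\to\infty$ and use bounded convergence. ∎

When $m>1$, a bound on the trace of the information matrix also bounds the minimum, geometric mean and harmonic mean of its eigenvalues. It thus applies to the E-, D- and A-optimality criteria.

### 2.4. Elementary Properties

**Lemma 1.** *Let $M'\le M$.*

1. *$0\preceq P^{(M)}\preceq I$, and permuting $Z_1,\dots,Z_M$ permutes the rows and columns of $P^{(M)}$ accordingly.*
2. *If $U'$ consists of the first $M'$ rows of $U\in\mathbb R^{M\times m}$, then $\operatorname{tr}U'^\top P^{(M')}U'\le\operatorname{tr}U^\top P^{(M)}U$.*
3. *$M'-\operatorname{tr}P^{(M')}\le M-\operatorname{tr}P^{(M)}$.*

**Proof.** It suffices to treat finite $\tau$. Part 1 is immediate. For part 2, write $u^\top\Sigma_\tau^{-1}u=\max_w(2w^\top u-w^\top\Sigma_\tau w)$ for each column $u$ of $U$, and restrict $w$ to the first $M'$ coordinates. For part 3, note that $M-\operatorname{tr}\Sigma_\tau^{-1}$ is the sum of $1-1/\lambda$ over the eigenvalues $\lambda\ge1$ of $\Sigma_\tau$, and apply Cauchy interlacing. ∎

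For bounded random $M\times m$ matrices we use the semi-inner product

$$\langle U,V\rangle_M\triangleq\mathsf E\big[\operatorname{tr}U^\top P^{(M)}V\big],$$

with seminorm $\|\cdot\|_M$. The subscript is dropped when $M=n$. We write $X_k$ for the matrix whose first $k$ rows are $x_1^\top,\dots,x_k^\top$ and whose other rows are zero, and $e_j$ for the $j$th coordinate vector. The expected efficiency of a policy is $\|X_n\|^2$.

## 3. The Sequential Problem

We state the main theorem in Section 3.1, prove it in Sections 3.2 and 3.3, and show in Section 3.4 that its constant is sharp.

### 3.1. Sequential Allocations vs. Randomized Allocations

For $a\in[0,1)$ let

$$C(a)\triangleq\exp\Big(\frac{2a\arccos a}{\sqrt{1-a^2}}\Big),$$

and extend this by continuity to $C(1)=e^2$.

**Theorem 1.** *For every $n,\mu,\phi,K$ and $\mathcal X$,*

$$\mathrm{Eff}_{\rm seq}\le e^2R .$$

*More generally, for $\rho\in[0,1]$, every $\rho$-predictable policy has expected efficiency at most $C(\rho)R$.*

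We note four consequences.

1. In a linear model of full rank, $n-p\le\mathrm{Eff}_{\rm seq}\le e^2(n-p)$. By Proposition 1, if $n-p$ stays bounded, no sequential design and estimator can drive the worst-case mean squared error to zero. Offline, Gaussian covariates allow efficiency $\Omega(n)$ for all $p<n$ (Bhat, Farias and Moallemi, 2015, Theorem 3).

2. Non-normal covariates, kernels and additional treatments cannot produce an unbounded sequential gain. In all these settings, randomization is a constant-factor approximation to the optimal policy.

3. Protection against selection bias lowers the ceiling. Any biased coin with probabilities in $[\frac13,\frac23]$ gains at most $C(1/3)<2.39$.

4. The bound is linear in $R$, so it extends by conditioning to covariates that are i.i.d. given a latent variable.

### 3.2. A Negative Correlation Inequality

The following lemma is the only place where the proof needs more about $P$ than symmetry and positivity.

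**Lemma 2.** *Fix $i\ne j$ and the values of all covariates other than $Z_i,Z_j$. For every bounded measurable $f:\mathcal Z\to\mathbb R^m$,*

$$\mathsf E_{Z_i,Z_j}\big[f(Z_i)^\top f(Z_j)\,P_{ij}\big]\le0 .$$

**Proof.** By bounded convergence we may replace $P$ by $\Sigma_\tau^{-1}$. Let $K_\tau(z,z')=K(z,z')+\tau\phi(z)^\top\phi(z')$. Let $\Sigma_0$ be $\Sigma_\tau$ with rows and columns $i,j$ removed, and let $b(z)=(K_\tau(z,Z_l))_{l\ne i,j}$. Define

$$\tilde K(z,z')\triangleq K_\tau(z,z')-b(z)^\top\Sigma_0^{-1}b(z').$$

This kernel is positive semidefinite, because each of its Gram matrices is a Schur complement of a positive semidefinite matrix. By block inversion, the $\{i,j\}$ block of $\Sigma_\tau^{-1}$ is the inverse of

$$\begin{bmatrix}1+\tilde K(Z_i,Z_i)&\tilde K(Z_i,Z_j)\\ \tilde K(Z_i,Z_j)&1+\tilde K(Z_j,Z_j)\end{bmatrix}.$$

Put $s(z)=(1+\tilde K(z,z))^{-1/2}$ and $r(z,z')=s(z)s(z')\tilde K(z,z')$. Then $r$ is a positive semidefinite kernel with $|r|<1$. Inverting the $2\times2$ matrix gives $(\Sigma_\tau^{-1})_{ij}=-W(Z_i,Z_j)$, where

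$$W(z,z')=\frac{s(z)s(z')\,r(z,z')}{1-r(z,z')^2}=s(z)s(z')\sum_{l\ge0}r(z,z')^{2l+1}.$$

By the Schur product theorem, $W$ is positive semidefinite. It is bounded, since $W(z,z)=r(z,z)/(1+r(z,z))\le\frac12$.

Hence $H(z,z')=f(z)^\top f(z')W(z,z')$ is a bounded positive semidefinite kernel. Summing it over all pairs of $N$ independent draws from $\mu$ gives

$$N\!\int\! H(z,z)\,d\mu+N(N-1)\!\iint\! H\,d\mu\,d\mu\ge0 .$$

Letting $N\to\infty$ shows that $\iint H\,d\mu\,d\mu\ge0$. ∎

The next lemma says that one decision can interact only weakly with the past, as long as many subjects remain.

**Lemma 3.** *Let $S\subseteq\{1,\dots,n\}$. Let $\mathcal G$ be a $\sigma$-field that is independent of $(Z_j)_{j\in S}$ and contains the other subjects' covariates. Let $U$ be a bounded $\mathcal G$-measurable $n\times m$ matrix whose rows in $S$ vanish. Let $f:\mathcal Z\to\mathbb R^m$ be a $\mathcal G$-measurable random function with $|f|\le\rho$. Then, for $k\in S$,*

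$$\langle U,\;e_kf(Z_k)^\top\rangle\le\rho\,\|U\|\sqrt{d/|S|}.$$

**Proof.** Let $F_j=e_jf(Z_j)^\top$ and $\bar F=|S|^{-1}\sum_{j\in S}F_j$. By Lemma 1(1) and exchangeability, $\langle U,F_j\rangle$ is the same for all $j\in S$. Thus

$$\langle U,F_k\rangle=\langle U,\bar F\rangle\le\|U\|\,\|\bar F\| .$$

Since $\mathsf EP_{jj}=d$, we have $\|F_j\|^2\le\rho^2d$. Lemma 2, applied conditionally on $\mathcal G$ and the remaining covariates, gives $\langle F_i,F_j\rangle\le0$ for distinct $i,j\in S$. Therefore $\|\bar F\|^2\le\rho^2d/|S|$. ∎

### 3.3. Proof of Theorem 1

The constant comes from a differential equation.

**Lemma 4.** *For $a\in[0,1]$ let $D_a(q)=1+2aq+q^2$, and define $q_a:[0,1)\to[0,\infty)$ by*

$$\int_0^{q_a(t)}\frac{2s\,ds}{D_a(s)}=-\log(1-t).$$

*Then $u_a(t)\triangleq(1-t)q_a(t)^2$ is convex, and*

$$u_a(0)=0,\qquad u_a'(t)=1+2a\sqrt{\frac{u_a(t)}{1-t}},\qquad \lim_{t\uparrow1}u_a(t)=C(a).$$

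**Proof.** The function $q_a$ increases from $0$ to $\infty$, and $(q_a^2)'=D_a(q_a)/(1-t)$. Hence $u_a'=1+2aq_a$, which is increasing. Since $2s=D_a'(s)-2a$, the definition of $q_a$ can be rewritten as

$$(1-t)\,D_a(q_a(t))=\exp\Big(2a\int_0^{q_a(t)}\frac{ds}{D_a(s)}\Big).$$

As $t\uparrow1$ we have $D_a(q_a)/q_a^2\to1$. The integral tends to $\arccos(a)/\sqrt{1-a^2}$ if $a<1$, and to $1$ if $a=1$. ∎

**Proof of Theorem 1.** If $R=0$, then $P=0$ almost surely, so assume $R>0$. As $|x_k|=1$,

$$\|X_k\|^2=\|X_{k-1}\|^2+d+2\langle X_{k-1},e_kx_k^\top\rangle .$$

The seed $\xi_k$ is independent of $\mathcal F_{k-1}$ and all the covariates. We may therefore replace $x_k$ in the last term by $\mathsf E[x_k\mid\mathcal F_{k-1},Z_k]$. This equals $f(Z_k)$ for an $\mathcal F_{k-1}$-measurable function $f$ with $|f|\le\rho$. Lemma 3, with $S=\{k,\dots,n\}$ and $\mathcal G=\mathcal F_{k-1}$, gives

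$$\|X_k\|^2\le\|X_{k-1}\|^2+d+2\rho\,\|X_{k-1}\|\sqrt{\frac d{n-k+1}} .$$

Set $w_k=\|X_k\|^2/R$ and $t_k=k/n$. Then $w_0=0$ and

$$w_k\le w_{k-1}+\frac1n\Big(1+2\rho\sqrt{\frac{w_{k-1}}{1-t_{k-1}}}\Big).$$

The right side increases with $w_{k-1}$. Extend $u_\rho$ continuously to $t=1$. If $w_{k-1}\le u_\rho(t_{k-1})$, then Lemma 4 and convexity give

$$w_k\le u_\rho(t_{k-1})+\tfrac1n u_\rho'(t_{k-1})\le u_\rho(t_k).$$

By induction, $w_n\le u_\rho(1)=C(\rho)$. ∎

### 3.4. Sharpness

Let $a_m\triangleq\mathsf E|\eta|/\sqrt m$ for $\eta\sim N(0,I_m)$. Then $a_1=\sqrt{2/\pi}$, and $a_m\to1$ as $m\to\infty$.

**Theorem 2.** *Fix $m$ and $\rho\in[0,1]$, and let $\mathcal X$ be the unit sphere of $\mathbb R^m$. Consider the linear model with $\phi(Z_k)=Z_k\sim N(0,I_{n-1})$, so that $R=1$. For every $\delta>0$ and all large $n$, some $\rho$-predictable policy has expected efficiency at least $C(\rho a_m)-\delta$.*

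Letting $m\to\infty$ shows that the constant in Theorem 1 cannot be lowered for any $\rho$. For two treatments, the best constant lies between $C(\sqrt{2/\pi})\approx5.544$ and $e^2$.

The proof is in Section A of the appendix. The policy fits the minimum-norm interpolator of past treatments on past covariates, and assigns each subject against its prediction. The norm of the interpolator then follows the differential equation of Lemma 4.

## 4. The Loss of a Sequential Policy

We now turn to a bound that remains informative when randomization is already fairly efficient.

### 4.1. Lower Bound on the Loss

**Theorem 3.** *For every $n,\mu,\phi,K$ and $\mathcal X$,*

$$n-\mathrm{Eff}_{\rm seq}\ge\frac{(L-3\sqrt L)_+^2}{4n}.$$

In particular, along any sequence of models with $n\to\infty$, we have $\mathrm{Eff}_{\rm seq}/n\to1$ if and only if $R/n\to1$. Sequential optimization reaches full asymptotic efficiency only when coin flipping does.

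The next result, applied with $p$ large, shows that the constant $1/4$ cannot be increased. It is proved in Section B of the appendix.

**Proposition 2.** *For every $p$ and $\delta>0$ there is a linear model with two treatments and $p$ features such that $L\to p$ as $n\to\infty$, and $n-\mathrm{Eff}_{\rm seq}\le(1+\delta)L^2/(4n)$ for all large $n$.*

### 4.2. Proof of Theorem 3

We add auxiliary subjects $n+1,n+2,\dots$ with treatment $0$, and remove some of them after each decision. The removed subjects are used to cancel the interaction of that decision with the past.

**Lemma 5.** *Let $1\le k\le n\le M'$, and let $M=M'+v$ for an integer $v\ge1$. Every sequential policy satisfies*

$$\|X_k\|_{M'}^2\le\|X_{k-1}\|_M^2+\Big(1+\frac1v\Big)\Big(1+\frac1{M-k}\Big)\Big(1-\frac LM\Big).$$

**Proof.** Write $x_k=f(Z_k)$, where $f:\mathcal Z\to\mathcal X$ is determined by $\mathcal F_{k-1}$ and $\xi_k$. For $k\le j\le M$ let $F_j=e_jf(Z_j)^\top$, and put

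$$\Delta=F_k-\frac1v\sum_{j=M'+1}^MF_j .$$

The first $M'$ rows of $X_{k-1}+\Delta$ agree with $X_k$. By exchangeability, $\langle X_{k-1},F_j\rangle_M$ does not depend on $j$, so $\langle X_{k-1},\Delta\rangle_M=0$. Lemma 1(2) gives

$$\|X_k\|_{M'}^2\le\|X_{k-1}\|_M^2+\|\Delta\|_M^2 .$$

Let $\alpha$ be the common value of $\|F_j\|_M^2$, and let $\gamma$ be the common value of $\langle F_i,F_j\rangle_M$ for $i\ne j$. Expanding gives $\|\Delta\|_M^2=(1+1/v)(\alpha-\gamma)$. Since $\|\sum_{j=k}^MF_j\|_M^2\ge0$, we have $-\gamma\le\alpha/(M-k)$. Finally, $\alpha=\mathsf E\operatorname{tr}P^{(M)}/M\le1-L/M$ by Lemma 1(3). ∎

**Proof of Theorem 3.** We may assume $L>9$. Let $\lambda=L-\sqrt L-2>0$. Define, backward from $k=n$,

$$M_n=n+\lceil n/\sqrt L\rceil,\qquad v_k=\lceil2M_k/\lambda\rceil,\qquad M_{k-1}=M_k+v_k .$$

For $M\ge M_n$ and $k\le n$, we have $M/(M-k)\le1+\sqrt L$. Hence

$$\Big(1+\frac1{M-k}\Big)\Big(1-\frac LM\Big)\le1-\frac{\lambda+1}M .$$

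Apply Lemma 5 with $M'=M_k$ and $v=v_k$, and sum over $k$. Since $X_0=0$ and $\|X_n\|\le\|X_n\|_{M_n}$, we obtain $n-\|X_n\|^2\ge\sum_{k=1}^n g_k$, where

$$g_k=1-\Big(1+\frac1{v_k}\Big)\Big(1-\frac{\lambda+1}{M_{k-1}}\Big)=\frac{\lambda(v_k+1)+1-M_k}{v_kM_{k-1}} .$$

Write $v=v_k$ and $c=M_k/\lambda\ge1$. Then $0\le v-2c\le1$, so

$$4c(v+1-c)=v^2+4c-(v-2c)^2\ge v^2+4c-1\ge v(v+1).$$

It follows that

$$g_k\ge\frac{\lambda(v+1-c)}{vM_{k-1}}\ge\frac{\lambda^2}4\cdot\frac{v_k+1}{M_kM_{k-1}} .$$

The $v_k$ are nonincreasing in $k$, so $M_k\le M_n+(n-k)v_k$. Therefore

$$\frac k{M_k}-\frac{k-1}{M_{k-1}}=\frac{kv_k+M_k}{M_kM_{k-1}}\le M_n\,\frac{v_k+1}{M_kM_{k-1}} .$$

The left side telescopes, which yields

$$n-\|X_n\|^2\ge\frac{\lambda^2n}{4M_n^2}=\frac{(\lambda n/M_n)^2}{4n}.$$

Finally, $\lambda\le L\le n$ gives

$$\frac{\lambda n}{M_n}\ge\lambda-L\Big(\frac1{\sqrt L}+\frac1n\Big)\ge L-2\sqrt L-3\ge L-3\sqrt L .\qquad∎$$

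## 5. Between the Sequential and Offline Problems

An experimenter can sometimes wait and assign several subjects together. Consider an A-B test with $n=B\ell$ subjects, divided into $B$ consecutive batches of size $\ell$. The assignments in batch $b$ may depend on $\omega$, which now includes all seeds, and on $Z_1,\dots,Z_{b\ell}$. Let $\mathrm{Eff}_B$ be the optimal expected efficiency. The cases $B=1$ and $B=n$ are the offline and sequential problems.

**Theorem 4.** *For every $n=B\ell$, $\mu$, $\phi$ and $K$,*

$$\max\Big\{R,\;\frac{\mathrm{Eff}_{\rm off}}{B^2}\Big\}\le\mathrm{Eff}_B\le\Big(12\sqrt R+2\sqrt{\mathrm{Eff}_{\rm off}/B}\Big)^2 .$$

Suppose that $\mathrm{Eff}_{\rm off}/R\to\infty$ along a sequence of models. Then $\mathrm{Eff}_B=\Omega(\mathrm{Eff}_{\rm off})$ if and only if $B=O(1)$. To retain a fixed share of a diverging offline gain, each batch must contain a fixed share of the whole sample.

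The proof is in Section C of the appendix. Lemma 3 still controls the interaction of each batch with its predecessors. The contribution within a batch is a norm of a random submatrix of $P$, which we bound by symmetrization.

## 6. Conclusion

The unbounded advantage of optimization over randomization depends on seeing the sample in advance. With i.i.d. arrivals and immediate assignment, optimization multiplies efficiency by at most $e^2$. At best it reduces a relative loss of $L/n$ to about $(L/n)^2/4$. Such gains can be worth having, but no choice of covariates, features or kernel enlarges them.

Three questions remain open.

1. **Two treatments.** We have located the best constant for $m=1$ only within $[5.54,\,7.39]$. Are Gaussian covariates the most favorable?

2. **Intermediate efficiency.** Our constants are sharp as $d\to0$ and as $d\to1$. What is the largest possible $\mathrm{Eff}_{\rm seq}/n$ for each $d$ in between?

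3. **Batches.** Can the factor $1/B$ in the upper bound of Theorem 4 be replaced by $1/B^2$?

## A. Sharpness of the Gain Bound

**Proof of Theorem 2.** Let $a=\rho a_m$. Fix $0<t_0<t_1<1$, and put $k_i=\lfloor t_in\rfloor$. For $k\le k_1$, let $A_k$ be the matrix with rows $Z_1^\top,\dots,Z_k^\top$, and let $Y_k$ be the matrix with rows $x_1^\top,\dots,x_k^\top$. Define

$$\beta_k=A_k^\top(A_kA_k^\top)^{-1}Y_k,\qquad Q_k=\beta_k^\top\beta_k=Y_k^\top(A_kA_k^\top)^{-1}Y_k,$$

with $\beta_0=0$. Thus $\beta_k$ is the minimum-norm solution of $A_k\beta=Y_k$.

*The policy.* For $k\le k_0$ and for $k>k_1$, draw $x_k$ uniformly from $\mathcal X$. For $k_0<k\le k_1$, compute

$$\eta_k=Q_{k-1}^{-1/2}\beta_{k-1}^\top Z_k .$$

With probability $\rho$ set $x_k=-\eta_k/|\eta_k|$, and otherwise draw $x_k$ uniformly.

This policy is $\rho$-predictable. It is well defined once $k_0\ge m$, because $Q_{k_0}\succ0$ almost surely and $Q_k$ increases with $k$, as shown next. Given $\mathcal F_{k-1}$, we have $\eta_k\sim N(0,I_m)$.

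*The recursion.* Let $\Pi$ be the projection onto $\ker A_{k-1}$, which has dimension $n-k$. Put $w=x_k-\beta_{k-1}^\top Z_k$. Then $\beta_k=\beta_{k-1}+\Pi Z_kw^\top/|\Pi Z_k|^2$. Since $\Pi\beta_{k-1}=0$,

$$Q_k=Q_{k-1}+\frac{ww^\top}{|\Pi Z_k|^2}.$$

Given $\mathcal F_{k-1}$, the denominator has law $\chi^2_{n-k}$. It is independent of $w$, which depends on $Z_k$ only through $(I-\Pi)Z_k$. Using $\mathsf E[\eta\eta^\top/|\eta|]=(a_m/\sqrt m)I$, we find

$$\mathsf E[Q_k-Q_{k-1}\mid\mathcal F_{k-1}]=\frac{G_b(Q_{k-1})}{n-k-2},\qquad G_b(Q)\triangleq\frac Im+2b\Big(\frac Qm\Big)^{1/2}+Q .$$

Here $b=0$ for $k\le k_0$, and $b=a$ for $k_0<k\le k_1$. While $Q_{k-1}$ stays in a bounded set, the increment has conditional second moment $O(n^{-2})$.

*The limit.* Consider the equation $Q'=G_b(Q)/(1-t)$ with $Q(0)=0$, where $b$ switches from $0$ to $a$ at $t_0$. Because $G_b(q^2I/m)=D_b(q)I/m$, its solution is $Q(t)=\tilde q(t)^2I/m$, where

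$$\tilde q(t_0)^2=\frac{t_0}{1-t_0},\qquad\int_{\tilde q(t_0)}^{\tilde q(t_1)}\frac{2s\,ds}{D_a(s)}=\log\frac{1-t_0}{1-t_1}.\tag{1}$$

In each phase, $G_b$ is bounded and Lipschitz within some distance $r>0$ of this trajectory. Indeed, $G_0$ is affine, and in the second phase the trajectory is uniformly positive definite.

Let $E_k$ be the Frobenius norm of $Q_k-Q(k/n)$. Within a phase, stop at the first $k$ with $E_k>r$. Up to and including that time,

$$E_k\le E_{\rm start}+\mathcal M+O(1/n)+\frac{O(1)}n\sum_{j<k}E_j,$$

where the sum is over the current phase and $\mathcal M$ is the maximal norm of the stopped martingale part of $Q_k$. Doob's inequality gives $\mathsf E\mathcal M^2=O(1/n)$. Gronwall's inequality, applied to the two phases in turn, shows that the probability of stopping tends to zero and that

$$Q_{k_1}\to\tilde q(t_1)^2I/m\quad\text{in probability.}\tag{2}$$

*The efficiency.* We have $P=\nu\nu^\top$, where $\nu$ is a unit vector with $\sum_k\nu_kZ_k=0$. Split $\nu=(\nu',\nu'')$ after coordinate $k_1$. The last $n-k_1$ assignments are centered and independent of everything else, so

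$$\|X_n\|^2\ge\mathsf E|Y_{k_1}^\top\nu'|^2 .$$

Write $A=A_{k_1}$. Let $\bar A$ hold the remaining $N=n-k_1$ rows, and let $\Pi$ now project onto $\ker A$, which has dimension $N-1$. The equation $A^\top\nu'+\bar A^\top\nu''=0$ says that

$$\Pi\bar A^\top\nu''=0,\qquad\nu'=-(AA^\top)^{-1}A\bar A^\top\nu''.$$

We can therefore choose the sign of $\nu$ so that $v=\nu''/|\nu''|$ is a function of $\Pi\bar A^\top$. Given $\mathcal F_{k_1}$, the Gaussian matrices $A\bar A^\top$ and $\Pi\bar A^\top$ are independent. Hence $A\bar A^\top v\sim N(0,AA^\top)$, and so

$$Y_{k_1}^\top\nu'=|\nu''|\,\zeta,\qquad\text{where }\zeta\sim N(0,Q_{k_1})\text{ given }\mathcal F_{k_1}.$$

By rotation invariance, $\nu$ is uniform on the sphere up to sign. Thus $|\nu''|^2\to1-t_1$ in probability. Now (2), Slutsky's lemma and Fatou's lemma give

$$\liminf_{n\to\infty}\|X_n\|^2\ge(1-t_1)\,\tilde q(t_1)^2 .$$

By (1), the right side tends to $u_a(t_1)$ as $t_0\downarrow0$. By Lemma 4, $u_a(t_1)\to C(a)$ as $t_1\uparrow1$. ∎

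## B. Sharpness of the Loss Bound

**Proof of Proposition 2.** Let $j\ge2$ be an integer and $\varepsilon=1/(2j)$. Each subject belongs to a uniformly random stratum $s\in\{1,\dots,p\}$. Independently, it has size $r=\varepsilon$ with probability $\varepsilon$, and size $r=1$ otherwise. Its feature vector is $re_s$. Then

$$n-x^\top Px=\sum_s\frac{\big(\sum_{k\in s}x_kr_k\big)^2}{\sum_{k\in s}r_k^2},$$

where the outer sum is over nonempty strata.

Within each stratum, assign the subjects of size $1$ alternately $+1,-1,\dots$. Assign $-1$ to the first $j$ subjects of size $\varepsilon$, and alternate $+1,-1,\dots$ among the later ones. The large subjects contribute $0$ or $1$ to the signed sum. Once $j$ small subjects have arrived, the small ones contribute $-\frac12$ or $-\frac12+\varepsilon$. The numerator is then at most $(\frac12+\varepsilon)^2$.

Except with probability exponentially small in $n$, every stratum has at least $j$ small subjects and at least $(1-2\varepsilon)n/p$ large ones. The loss never exceeds $n$. Hence $L\to p$ and

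$$\limsup_{n\to\infty}\;n\,(n-\mathrm{Eff}_{\rm seq})\le\frac{p^2}4\cdot\frac{(1+2\varepsilon)^2}{1-2\varepsilon}.$$

Take $j$ large. ∎

## C. Allocation in Batches

For an index set $J$, let $\Lambda(J)^2$ be the maximum of $x^\top P_{JJ}x$ over $x\in\{\pm1\}^J$. By exchangeability, $V\triangleq\mathsf E\Lambda(J)^2$ is the same for all $J$ of size $\ell$. The following estimate uses a standard method for random submatrices (see Rudelson and Vershynin, 2007).

**Lemma 6.** $\ \sqrt{\mathrm{Eff}_{\rm off}}/B\le\sqrt V\le\sqrt{\mathrm{Eff}_{\rm off}}/B+4\sqrt{R/B}$.

**Proof.** Let $c_1,\dots,c_n$ be the columns of $P^{1/2}$. Then

$$\Lambda(J)=\sup_{|u|\le1}\sum_{j\in J}|c_j^\top u| .$$

Write $\Lambda_*=\Lambda(\{1,\dots,n\})$, so that $\mathsf E\Lambda_*^2=\mathrm{Eff}_{\rm off}$. Take $J$ uniformly at random, and condition on the covariates. Jensen's inequality gives $\mathsf E_J\Lambda(J)\ge\Lambda_*/B$, which proves the lower bound.

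For the upper bound we use the comparison of Hoeffding (1963). Draw $j_1,\dots,j_\ell$ with replacement, and complete their distinct values uniformly to a set $J$ of size $\ell$. Given $J$, each of its elements is drawn once on average. By Jensen's inequality, the $L^2$ norm of $\Lambda(J)$ is at most that of

$$\sup_{|u|\le1}\sum_i|c_{j_i}^\top u|\le\frac{\Lambda_*}B+\sup_{|u|\le1}\Big|\sum_i\big(|c_{j_i}^\top u|-\mathsf E|c_{j_i}^\top u|\big)\Big| .$$

Let $\sigma_i$ be independent random signs. Symmetrization replaces the centered sum by $\sum_i\sigma_i|c_{j_i}^\top u|$. The contraction principle then replaces this by $\sum_i\sigma_ic_{j_i}^\top u$. Each step costs a factor of at most $2$ in the $L^2$ norm of the supremum (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). The last term above therefore has $L^2$ norm at most

$$4\Big(\mathsf E\Big|\sum_i\sigma_ic_{j_i}\Big|^2\Big)^{1/2}=4\sqrt{\operatorname{tr}P/B}.$$

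Minkowski's inequality over the covariates completes the proof. ∎

**Proof of Theorem 4.** Randomization attains $R$. Alternatively, randomize all batches but the last. All covariates are known by then, so the last batch $J$ can use a maximizer in the definition of $\Lambda(J)$. The cross terms have mean zero, so the expected efficiency is at least $V\ge\mathrm{Eff}_{\rm off}/B^2$.

For the upper bound, let subject $k$ lie in batch $b<B$. Apply Lemma 3 with

$$S=\{k\}\cup\{b\ell+1,\dots,n\},\qquad\mathcal G=\sigma(\omega,\;Z_j:j\le n,\ j\notin S),\qquad U=X_{(b-1)\ell}.$$

Take $f(z)$ to be the assignment that subject $k$ would receive if $Z_k$ were $z$. Summing over the $\ell$ subjects of the batch gives

$$\|X_{b\ell}\|^2\le\|X_{(b-1)\ell}\|^2+V+2\,\|X_{(b-1)\ell}\|\sqrt{\frac{\ell d}{B-b}} .$$

Let $T=\max_{0\le b<B}\|X_{b\ell}\|$. Since $\sum_{b=1}^{B-1}(B-b)^{-1/2}\le2\sqrt B$ and $B\ell d=R$, summing over batches yields $T^2\le BV+4T\sqrt R$. Hence $T\le\sqrt{BV}+4\sqrt R$. Adding the last batch by the triangle inequality and using Lemma 6,

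$$\|X_n\|\le T+\sqrt V\le2\sqrt{BV}+4\sqrt R\le2\sqrt{\mathrm{Eff}_{\rm off}/B}+12\sqrt R .\qquad∎$$
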